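# On the convergence of the direct extension of ADMM for 3-block convex minimization models with no sub-strongly monotone block

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the direct extension of the alternating direction method of multipliers (ADMM), with unit dual step-length, for 3-block separable convex minimization. It is known to converge for small penalties if one block is strongly convex or sub-strongly monotone. We allow every block to have a singular matrix modulus at a Karush-Kuhn-Tucker (KKT) point, provided that its coefficient matrix is injective on the kernel of that modulus. From the coefficient matrices, the moduli and the penalty we define a coupling index. If the index is below $(3-\sqrt5)/2$, the method converges for all convex objectives with these moduli. If it exceeds an absolute constant, the method diverges for some objective on six copies of the same data, which have the same index. In particular, small penalties give convergence if the three subspaces of flat directions contain an orthogonal pair or have angle sum at least $\pi$, and no other lower bounds on these angles suffice. The convergence is linear if the moduli are valid at all KKT points and an error bound holds.

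**Keywords:** alternating direction method of multipliers; separable convex optimization; partial sub-strong monotonicity; angles between subspaces; linear convergence rate

## 1 Introduction

The usual conditions for the convergence of the direct extension of ADMM ask one block to be curved in every direction, or two coefficient matrices to be orthogonal. Functions as simple as an underdetermined least-squares term are curved in some directions only. This paper asks when partial curvature, spread over several blocks, is enough.

The model is

$$\min\ \theta_1(x_1)+\theta_2(x_2)+\theta_3(x_3)\quad\text{s.t.}\quad A_1x_1+A_2x_2+A_3x_3=b, \tag{1}$$

with $A_i\in\mathbb R^{l\times n_i}$, $b\in\mathbb R^l$ and closed proper convex functions $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$. For a penalty $\beta>0$, its augmented Lagrangian is

$$\mathcal L_\beta(x_1,x_2,x_3,\lambda)=\sum_i\theta_i(x_i)-\Big\langle\lambda,\sum_iA_ix_i-b\Big\rangle+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

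Extending the 2-block method of Glowinski and Marrocco [1] and Gabay and Mercier [2] gives the scheme

$$\begin{aligned}
x_1^{k+1}&\in\arg\min_{x_1}\mathcal L_\beta(x_1,x_2^k,x_3^k,\lambda^k),\\
x_2^{k+1}&\in\arg\min_{x_2}\mathcal L_\beta(x_1^{k+1},x_2,x_3^k,\lambda^k),\\
x_3^{k+1}&\in\arg\min_{x_3}\mathcal L_\beta(x_1^{k+1},x_2^{k+1},x_3,\lambda^k),\\
\lambda^{k+1}&=\lambda^k-\beta(A_1x_1^{k+1}+A_2x_2^{k+1}+A_3x_3^{k+1}-b).
\end{aligned} \tag{2}$$

Chen *et al.* [3] proved that (2) can diverge, and identified orthogonality of two coefficient matrices as a sufficient condition. Xu and Wang [4] recently found cycles with $A_3=I$. One response to such examples is to change the algorithm, by a correction step [5], a small dual step [6] or a different subproblem [7].

Another response is to keep (2) and restrict the problem. For small $\beta$, convergence was proved with three strongly convex functions in [8], with two in [9, 10], and with one by Cai *et al.* [11], Li *et al.* [12] and Tao and Yuan [13]. Lin *et al.* [14] allow every $\beta$ for a class of problems with a smooth, well-conditioned last block. The closest work to ours is that of Sun, Wang and Deng [15]. They require strong monotonicity of one subdifferential, with modulus $\mu$, only relative to a KKT point, and call this *sub-strong monotonicity*. Their distinguished block is updated right after the multiplier, so it is block 1 in (2). For matrices of full column rank they obtain convergence when $\beta<2\rho\mu/(5\|A_1\|^2)$, where $\rho\in(0,1)$.

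We replace $\mu$ by three positive semi-definite matrices $\Sigma_i$ with $A_i^TA_i+\Sigma_i\succ0$. All three may be singular. Matrix moduli also appear in [12], where $\Sigma_2$ must be positive definite. We define an index $\kappa(\beta)$ that depends only on the $A_i$, the $\Sigma_i$ and $\beta$, and prove the following.

- If $\kappa(\beta)<(3-\sqrt5)/2$, then (2) converges for all objectives with these moduli (Theorem 3.1). If $\kappa(\beta)$ exceeds an absolute constant, then (2) diverges for some objective on six copies of the data (Theorem 4.2).
- The scheme converges for small $\beta$ if two of the subspaces $A_i\ker\Sigma_i$ are orthogonal, or if their three pairwise angles sum to at least $\pi$ (Theorem 3.2). Every other triple of lower bounds on the angles admits a problem on which (2) diverges for all $\beta$ (Theorem 4.1).
- In the setting of [15], the penalty range grows by a factor of more than five, to $\beta<2\mu/\|A_1\|^2$ (Corollary 3.1). The linear rate of [15] is a special case of a result under an error bound (Theorem 3.3).

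The convergence proof uses the frequency-domain technique of integral quadratic constraints [16], which was applied to optimization methods in [17] and to the 2-block ADMM in [18]. Matrix inequalities for the multi-block ADMM were derived from switched systems in [19]. Using monotonicity between consecutive iterates is standard [12, 13]. The new step is an identity that shifts the three blocks by different fractions of an iteration (Lemma 3.2).

Section 2 fixes the notation. Section 3 proves global and linear convergence. Section 4 constructs the divergent examples, and then convergent ones with no sub-strongly monotone block.

## 2 Preliminaries

Real matrices also act on complex vectors, and $x^H$ is the conjugate transpose of $x$. For $M\succeq0$ we put $\|x\|_M^2=x^HMx$. The angle $\omega\in[0,\pi/2]$ between two subspaces with orthogonal projectors $P,P'$ is defined by $\cos\omega=\|PP'\|$. It equals $\pi/2$ if one of them is $\{0\}$. The letter $C$ denotes positive constants that may change from line to line.

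Write $x=(x_1,x_2,x_3)$, $w=(x,\lambda)$, $\theta(x)=\sum_i\theta_i(x_i)$ and $A=(A_1,A_2,A_3)$. Split
$$A^TA=D+U+U^T,$$
where $D=\operatorname{diag}(A_i^TA_i)$ and $U$ is strictly block upper triangular. Let $\mathcal W^*$ be the solution set of the KKT system
$$A^T\lambda\in\partial\theta(x),\qquad Ax=b .$$
By the optimality conditions of the subproblems, (2) is equivalent to

$$\xi^k:=A^T\lambda^k+\beta U(x^k-x^{k-1})\in\partial\theta(x^k),\qquad \lambda^{k-1}-\lambda^k=\beta(Ax^k-b)\qquad(k\ge1). \tag{3}$$

For a complex number $z$ with $|z|=1$, set
$$\delta=1-\bar z,\qquad T(z)=D+\bar zU+zU^T .$$
For a complex vector $x$ we always write $u_i=A_ix_i$. Expanding the squares gives

$$\begin{aligned}
x^HT(z)x&=\sum_i\|u_i\|^2+2\operatorname{Re}\Big(\bar z\sum_{i<j}u_i^Hu_j\Big)\\
&=\|zu_1+u_2+u_3\|^2-2\operatorname{Re}(\delta\,u_2^Hu_3)\\
&=\|zu_1+u_2+\bar zu_3\|^2+2\operatorname{Re}(\bar z\delta\,u_1^Hu_3)\\
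&=\|u_1+u_2+\bar zu_3\|^2-2\operatorname{Re}(\delta\,u_1^Hu_2).
\end{aligned} \tag{4}$$

Hence, for any $i\ne j$ and $\kappa>0$,

$$x^HT(z)x\ \ge\ -2|\delta|\,|u_i^Hu_j|\ \ge\ -\kappa^{-1}\|u_i\|^2-\kappa|\delta|^2\|u_j\|^2 . \tag{5}$$

## 3 Convergence

From now on $\Sigma_1,\Sigma_2,\Sigma_3$ are real symmetric matrices with
$$\Sigma_i\succeq0,\qquad A_i^TA_i+\Sigma_i\succ0,$$
and $\Sigma=\operatorname{diag}(\Sigma_i)$. The second requirement holds in particular when $A_i$ has full column rank. For $\kappa_2,\kappa_3\ge0$ define

$$K=\operatorname{diag}(0,\ \kappa_2A_2^TA_2,\ \kappa_3A_3^TA_3),\qquad H(z)=T(z)+\frac2\beta\Sigma+|\delta|^2K .$$

We say that *condition $\mathrm P(\kappa_2,\kappa_3)$ holds* if $H(z)\succeq0$ for all $|z|=1$. The *coupling index* is
$$\kappa(\beta)=\min\{\kappa\ge0:\ \mathrm P(\kappa,\kappa)\text{ holds}\},$$
with $\min\emptyset=+\infty$. It is nondecreasing in $\beta$.

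### 3.1 Global convergence

**Assumption 3.1** (Partial sub-strong monotonicity) There is $w^*=(x^*,\lambda^*)\in\mathcal W^*$ such that, for $i=1,2,3$,

$$\langle\xi_i-A_i^T\lambda^*,\,x_i-x_i^*\rangle\ge\|x_i-x_i^*\|_{\Sigma_i}^2\quad\text{for all }x_i\in\mathbb R^{n_i},\ \xi_i\in\partial\theta_i(x_i). \tag{6}$$

**Assumption 3.2** Condition $\mathrm P(\kappa_2,\kappa_3)$ holds for some pair with
$$0\le\kappa_3<1,\qquad 0\le\kappa_2<\frac{1-\kappa_3}{2-\kappa_3}.$$

Assumption 3.2 is satisfied whenever $\kappa(\beta)<(3-\sqrt5)/2$. Inequality (6) is automatic if $\Sigma_i=0$, and it is the sub-strong monotonicity of [15] if $\Sigma_i=\mu I$.

Integrate (6) along segments from $x_i^*$ to points of $\operatorname{ri}\operatorname{dom}\theta_i$ and pass to the closure. This gives
$$\theta_i(x_i)\ge\theta_i(x_i^*)+\langle A_i^T\lambda^*,x_i-x_i^*\rangle+\tfrac12\|x_i-x_i^*\|_{\Sigma_i}^2 .$$
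So under Assumption 3.1 the subproblems in (2) are coercive and have solutions. Any of them may be selected.

We need three lemmas.

**Lemma 3.1** *If $\mathrm P(\kappa_2,\kappa_3)$ holds, there is $C$ such that, for all complex $x$ and all $|z|=1$,*
$$|\delta|^2\|x\|^2+\|Ax\|^2+\|x\|_\Sigma^2\le C\Big(x^HH(z)x+|\delta|^2\big(\|u_2\|^2+\|u_3\|^2\big)\Big).$$

*Proof* Since $H(z)$ is positive semi-definite and bounded in $z$, we have $\|H(z)x\|^2\le Cx^HH(z)x$.

Block $i$ of $H(z)x$ equals $(A_i^TA_i+2\Sigma_i/\beta)x_i$ plus a remainder. For $i=1$ the remainder has norm at most $C(\|u_2\|+\|u_3\|)$. For $i=2,3$ it has norm at most $C(\|u_1\|+\|u_2\|+\|u_3\|)$. Solving first for $x_1$ and then for $x_2,x_3$ yields
$$\|x\|\le C\big(\|H(z)x\|+\|u_2\|+\|u_3\|\big).$$
As $|\delta|\le2$, this bounds $|\delta|^2\|x\|^2$ as claimed.

The fixed matrix $H(1)=A^TA+2\Sigma/\beta$ is positive semi-definite, so $x^HH(1)x\le C\|H(1)x\|^2$. Moreover $\|H(1)x\|\le\|H(z)x\|+C|\delta|\|x\|$. This bounds the other two terms. □

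A small increase of $\kappa_3$ preserves Assumption 3.2, so in the next two lemmas we take $\kappa_3>0$. Put
$$t=\frac{1-\kappa_3}{2-\kappa_3}\in\Big(0,\frac12\Big),\qquad\Theta=\operatorname{diag}(0,\ tI,\ I),$$
$$Q(p,q)=(2t-t^2-\kappa_2)\|p\|^2+2t\operatorname{Re}(p^Hq)+(1-\kappa_3)\|q\|^2 .$$
The form $Q$ is positive definite, because $1-\kappa_3>0$ and
$$2t-t^2-\kappa_2-\frac{t^2}{1-\kappa_3}=t-\kappa_2>0 .$$

**Lemma 3.2** *For complex $x$ and $|z|=1$, let $x'=(I-\bar\delta\Theta)x$ and*
$$\Phi(z,x)=x^H\Big(T(z)+\frac2\beta\Sigma\Big)x+2\operatorname{Re}\big(\bar\delta\,x^H\Theta(A^TA-\delta^2U)x\big).$$
*Then*
$$\Phi(z,x)\ge x'^HH(z)x'+|\delta|^2Q(u_2,\bar zu_3).$$

*Proof* We drop the argument $z$. The matrix $S=H-T$ is block diagonal and positive semi-definite, and it commutes with $\Theta$. We have
$$\delta+\bar\delta=|\delta|^2,\qquad\bar\delta\bar z=-\delta,\qquad A^TA-\delta^2U=\bar zT+\delta(D+2\bar zU).$$
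It follows that
$$\begin{aligned}
\Phi&=x^HHx-|\delta|^2x^HKx-2\operatorname{Re}(\delta\,x^H\Theta Tx)+2|\delta|^2\operatorname{Re}\big(x^H\Theta(D+2\bar zU)x\big),\\
x'^HHx'&=x^HHx-2\operatorname{Re}(\delta\,x^H\Theta Tx)-|\delta|^2x^H\Theta Sx+|\delta|^2x^H\Theta(T+S)\Theta x .
\end{aligned}$$
Thus $\Phi-x'^HHx'$ is $|\delta|^2$ times
$$2\operatorname{Re}\big(x^H\Theta(D+2\bar zU)x\big)-x^H\Theta T\Theta x-x^HKx+x^H(\Theta-\Theta^2)Sx .$$
The first three terms add up to $Q(u_2,\bar zu_3)$, and the last is nonnegative. □

**Lemma 3.3** *Suppose Assumption 3.2 holds, and let $\{w^k\}$ be generated by (2). For $\hat w=(\hat x,\hat\lambda)\in\mathcal W^*$ put*
$$\varepsilon_k=\max\big\{0,\ \|x^k-\hat x\|_\Sigma^2-\langle\xi^k-A^T\hat\lambda,x^k-\hat x\rangle\big\}.$$
*Then, for all $1\le s\le m$,*

$$\|w^m-\hat w\|^2+\sum_{k=s}^m\big(\|w^k-w^{k-1}\|^2+\|x^k-\hat x\|_\Sigma^2\big)\le CR, \tag{7}$$

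*where $R=\|w^{s-1}-\hat w\|^2+\|w^s-\hat w\|^2+\sum_{k=s}^m\varepsilon_k$. The constant $C$ depends only on $A,\Sigma,\beta,\kappa_2,\kappa_3$.*

*Proof* We cut out a piece of the trajectory, apply Lemma 3.2 to its Fourier transform, and estimate the terms created at the two ends.

Let $e^k=x^k-\hat x$ for $s-1\le k\le m$, and $e^k=0$ for all other integers $k$. Define $y^k$, $k\in\mathbb Z$, by
$$y^m=(\lambda^m-\hat\lambda)/\beta,\qquad y^{k-1}-y^k=Ae^k .$$
Then $y^k=(\lambda^k-\hat\lambda)/\beta$ for $s-1\le k\le m$, and $y^k$ is constant for $k\le s-2$ and for $k\ge m$. Put
$$d^k=e^k-e^{k-1},\qquad v_i^k=A_id_i^k,\qquad p^k=A^Ty^k+Ud^k .$$
By (3), $\beta p^k=\xi^k-A^T\hat\lambda$ for $s\le k\le m$. For every integer $k$, direct expansion gives
$$\begin{aligned}
\alpha_k&:=2\langle p^k,e^k\rangle-\tfrac2\beta\|e^k\|_\Sigma^2=\|y^{k-1}\|^2-\|y^k\|^2-\|e^k\|_{D+2\Sigma/\beta}^2-2\langle e^k,Ue^{k-1}\rangle,\\
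\gamma_k&:=2\langle\Theta d^k,p^k-p^{k-1}\rangle=-2\big\langle\Theta d^k,\,A^TAe^k-U(d^k-d^{k-1})\big\rangle .
\end{aligned}$$

Let $X(z)=\sum_ke^kz^{-k}$, and let $\int$ denote the mean over the unit circle. A delay by one step multiplies $X$ by $\bar z$. Parseval's identity therefore gives
$$\sum_k(\alpha_k+\gamma_k)=\|y^{s-2}\|^2-\|y^m\|^2-\int\Phi(z,X(z)).$$
Set $X'=(I-\bar\delta\Theta)X$ and $J=\int X'^HHX'\ge0$. By Lemma 3.2,

$$\|y^m\|^2+J+\sum_kQ(v_2^k,v_3^{k-1})+\sum_{k=s-1}^m\alpha_k+\sum_{k=s-1}^{m+1}\gamma_k\le\|y^{s-2}\|^2, \tag{8}$$

since all other $\alpha_k$ and $\gamma_k$ vanish.

For $s\le k\le m$ we have $\alpha_k\ge-2\varepsilon_k/\beta$. For $s<k\le m$ we have $\gamma_k\ge0$, by the monotonicity of $\partial\theta_2$ and $\partial\theta_3$. The quantities $\|y^{s-2}\|^2$, $\alpha_{s-1}$, $\gamma_{s-1}$ and $\gamma_s$ are fixed quadratic forms in $(e^{s-1},e^s,y^{s-1})$, so their absolute values are at most $CR$.

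The remaining term is $\gamma_{m+1}=2t\langle v_2^{m+1},v_3^{m+1}-v_3^m\rangle$. It combines with the terms $k=m+1$ and $k=m+2$ of the sum of $Q$:
$$Q(v_2^{m+1},v_3^m)+Q(0,v_3^{m+1})+\gamma_{m+1}=Q(v_2^{m+1},v_3^{m+1})+Q(0,v_3^m).$$
As $Q$ is positive definite, (8) now implies

$$\|y^m\|^2+J+\sum_k\big(\|v_2^k\|^2+\|v_3^k\|^2\big)\le CR . \tag{9}$$

The blocks of $X'$ are $X_1$, $(1-t+tz)X_2$ and $zX_3$. Hence
$$(1-2t)\|X\|\le\|X'\|,\qquad\|A_iX_i'\|\le\|A_iX_i\|,\qquad\|X-X'\|\le|\delta|\|X\| .$$
With these bounds, Lemma 3.1 applied to $X'$ gives
$$|\delta|^2\|X\|^2+\|AX\|^2+\|X\|_\Sigma^2\le C\Big(X'^HHX'+|\delta|^2\big(\|A_2X_2\|^2+\|A_3X_3\|^2\big)\Big).$$
Integrating and using (9), we obtain
$$\sum_k\big(\|d^k\|^2+\|Ae^k\|^2+\|e^k\|_\Sigma^2\big)\le CR .$$
Finally, $d^{m+1}=\hat x-x^m$, $\beta y^m=\lambda^m-\hat\lambda$, and $w^k-w^{k-1}=(d^k,-\beta Ae^k)$ for $s\le k\le m$. This proves (7). □

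We can now prove the main convergence theorem.

**Theorem 3.1** *Suppose Assumptions 3.1 and 3.2 hold. Then every sequence $\{w^k\}$ generated by (2) converges to a point of $\mathcal W^*$. In particular, this is true under Assumption 3.1 whenever $\kappa(\beta)<(3-\sqrt5)/2$.*

*Proof* Apply (7) with $\hat w=w^*$ and $s=1$. By (6), all $\varepsilon_k$ vanish. Thus $\{w^k\}$ is bounded and

$$\sum_{k\ge1}\big(\|w^k-w^{k-1}\|^2+\|x^k-x^*\|_\Sigma^2\big)<\infty . \tag{10}$$

Let $w^{k_j}\to\hat w$. Then also $w^{k_j-1}\to\hat w$. The graph of $\partial\theta$ is closed, so (3) shows that $\hat w\in\mathcal W^*$. By (10), $\Sigma(\hat x-x^*)=0$.

Inequality (6) need not hold at $\hat w$. However, monotonicity of $\partial\theta$ shows that the numbers $\varepsilon_k$ belonging to $\hat w$ satisfy
$$\varepsilon_k\le\|x^k-\hat x\|_\Sigma^2=\|x^k-x^*\|_\Sigma^2,$$
so they are summable by (10). Using (7) with $s=k_j$, we get
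$$\sup_{m\ge k_j}\|w^m-\hat w\|^2\le C\Big(\|w^{k_j-1}-\hat w\|^2+\|w^{k_j}-\hat w\|^2+\sum_{k\ge k_j}\varepsilon_k\Big).$$
The right-hand side tends to zero as $j\to\infty$. □

**Corollary 3.1** *Suppose Assumption 3.1 holds with $\Sigma_i\succeq\mu I$ for one index $i$, where $\mu>0$. Then (2) converges to a KKT point if $i\in\{1,2\}$ and $\beta\|A_i\|^2<2\mu$, or if $i=3$ and $\beta\|A_3\|^2<\mu$.*

*Proof* If $\kappa>\beta\|A_i\|^2/(2\mu)$, then $\frac2\beta\|x\|_\Sigma^2\ge\kappa^{-1}\|u_i\|^2$. For $i\in\{1,2\}$ we can choose $\kappa<1$, and (5) with $j=3$ gives $\mathrm P(0,\kappa)$. For $i=3$ we can choose $\kappa<1/2$, and (5) with $j=2$ gives $\mathrm P(\kappa,0)$. □

**Remark 3.1** The scheme of [15] updates $x_1,x_2,\lambda,x_3$ in this order. Its tuples $(x_3^k,x_1^{k+1},x_2^{k+1},\lambda^{k+1})$ follow (2) with the blocks ordered $3,1,2$. So the case $i=1$ of Corollary 3.1 contains Theorem 3.1 of [15], with the constant $2\rho/5$ replaced by $2$.

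We turn to the case in which every $\Sigma_i$ may be singular. Call $F_i=A_i\ker\Sigma_i\subseteq\mathbb R^l$ the *flat subspace* of block $i$, and let $\omega_{ij}$ be the angle between $F_i$ and $F_j$.

**Theorem 3.2** *Suppose Assumption 3.1 holds and*

$$\max\{\omega_{12},\omega_{13},\omega_{23}\}=\frac\pi2\qquad\text{or}\qquad\omega_{12}+\omega_{13}+\omega_{23}\ge\pi . \tag{11}$$

*Then there is $\beta_0>0$, depending only on $A$ and $\Sigma$, such that (2) converges to a KKT point for every $\beta\in(0,\beta_0]$ and every starting point.*

*Proof* We first show that $f^HT(z)f\ge0$ for all complex $f\in\ker\Sigma$. If some $\omega_{ij}=\pi/2$, this follows from (5). Otherwise choose $\psi_{ij}\in[0,\omega_{ij}]$ with sum $\pi$, and put $r_i=\|A_if_i\|$. By (4),
$$f^HT(z)f\ge\sum_ir_i^2-2\sum_{i<j}r_ir_j\cos\psi_{ij}\ge0 .$$
The last step is Wolstenholme's inequality: the middle expression equals $\|\sum_ir_ic_i\|^2$ for planar unit vectors $c_i$ at mutual angles $\pi-\psi_{ij}$.

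The restrictions of the $A_i$ to $\ker\Sigma_i$ are injective, and we have just shown that they satisfy $\mathrm P(0,0)$ with zero moduli. Lemma 3.1 for these restrictions gives
$$|\delta|^2\|f\|^2+\|Af\|^2\le CM,\qquad M:=f^HT(z)f+|\delta|^2\big(\|A_2f_2\|^2+\|A_3f_3\|^2\big).$$
Here and in the rest of the proof, the constants do not depend on $\beta$. Since $T(1)=A^TA$, it follows that
$$\|T(z)f\|\le\|A^TAf\|+C|\delta|\|f\|\le C\sqrt M .$$

Write an arbitrary complex $x$ as $f+g$ with $f\in\ker\Sigma$ and $g\perp\ker\Sigma$. Then $\|g\|^2\le C\|x\|_\Sigma^2$, and Young's inequality gives
$$\begin{aligned}
x^HT(z)x&\ge f^HT(z)f-\tfrac16M-C\|g\|^2\\
&\ge-\tfrac16|\delta|^2\big(\|A_2f_2\|^2+\|A_3f_3\|^2\big)-C\|g\|^2\\
&\ge-\tfrac13|\delta|^2\big(\|u_2\|^2+\|u_3\|^2\big)-C_1\|x\|_\Sigma^2
\end{aligned}$$
for some $C_1>0$. Thus $\mathrm P(\frac13,\frac13)$ holds for $\beta\le2/C_1$, and Theorem 3.1 applies. □

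A strongly convex or sub-strongly monotone block has $F_i=\{0\}$. This is the simplest instance of the first alternative in (11).

### 3.2 Global linear convergence

Error bounds are a standard route to linear rates for the 2-block ADMM; see, e.g., [20]. Lemma 3.3 makes this route available for (2).

**Assumption 3.3** Inequality (6) holds at every point of $\mathcal W^*$. Moreover, for each bounded set $\mathcal B$ there is $\tau>0$ such that
$$\operatorname{dist}(w,\mathcal W^*)\le\tau\big(\|\xi-A^T\lambda\|+\|Ax-b\|\big)\quad\text{for all }w=(x,\lambda)\in\mathcal B,\ \xi\in\partial\theta(x).$$

**Theorem 3.3** *Suppose Assumptions 3.1–3.3 hold. Let $\{w^k\}$ be generated by (2), with limit $w^\infty$. Then there are $C>0$ and $\sigma\in(0,1)$ such that*
$$\|w^k-w^\infty\|\le C\sigma^k\|w^1-w^0\|\qquad(k\ge0).$$
*If $\tau$ does not depend on $\mathcal B$, then $C$ and $\sigma$ do not depend on the starting point.*

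*Proof* The sequence is bounded, so (3) and the error bound give $\operatorname{dist}(w^s,\mathcal W^*)\le C\|w^s-w^{s-1}\|$ for $s\ge1$. Apply (7) with $\hat w$ a point of $\mathcal W^*$ nearest to $w^s$, and let $m\to\infty$. All $\varepsilon_k$ vanish. Hence the tails $V_s=\sum_{k\ge s}\|w^k-w^{k-1}\|^2$ satisfy
$$V_s\le C_2\|w^s-w^{s-1}\|^2=C_2(V_s-V_{s+1})$$
for some $C_2>1$. With $\sigma^2=1-1/C_2$ we obtain
$$\|w^{k+1}-w^k\|^2\le V_{k+1}\le\sigma^{2k}V_1\le C_2\sigma^{2k}\|w^1-w^0\|^2 .$$
Taking square roots and summing finishes the proof. □

**Remark 3.2** Under Assumption 3.1, each of the following implies Assumption 3.3.

(a) *Each $\theta_i$ is piecewise linear-quadratic, and $\theta_i-\frac12\|\cdot\|_{\Sigma_i}^2$ is convex.* The second property gives (6) at every KKT point. The first makes the graph of the KKT mapping a finite union of polyhedra. By Robinson's theorem [21], multifunctions with such graphs are locally upper Lipschitz at every point. Applied to the inverse of the KKT mapping at $0$, this gives the error bound for small residuals. For the other residuals it is trivial on bounded sets.

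(b) *$A^TA+\Sigma\succ0$, and for some $j$ the matrix $A_j$ has full row rank and $\theta_j$ has a Lipschitz gradient.* Put $r=\|\xi-A^T\lambda\|+\|Ax-b\|$ and $e=x-x^*$. Block $j$ gives $\|\lambda-\lambda^*\|\le C(r+\|e\|)$. Then (6) gives
$$\|Ae\|^2+\|e\|_\Sigma^2\le r^2+\langle\xi-A^T\lambda,e\rangle+\langle\lambda-\lambda^*,Ae\rangle\le Cr(r+\|e\|).$$
So $\|w-w^*\|\le Cr$ everywhere, and $\mathcal W^*=\{w^*\}$.

Case (b) contains the hypotheses of Theorem 3.2 of [15], where two of the moduli are positive definite and all $A_i$ have full column rank.

## 4 Examples

### 4.1 Divergent examples

As in [3], we obtain divergence from an eigenvalue outside the unit disc. We regard complex spaces as real spaces with inner product $\operatorname{Re}(p^Hq)$.

Let $a_1,a_2,a_3$ be complex unit vectors with Gram matrix $G=(a_i^Ha_j)$, and let $h=(h_1,h_2,h_3)\ge0$. Consider the following instance of (1):

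$$\min\ \frac\beta2\sum_ih_i|\zeta_i|^2\quad\text{s.t.}\quad\sum_ia_i\zeta_i=0,\qquad\zeta_i\in\mathbb C . \tag{12}$$

Let $N$ be the strictly upper triangular part of $G$, and put
$$\Delta=\det G,\qquad B=G_{12}G_{23}G_{31},\qquad P(\delta)=\det\big(G+\delta\operatorname{diag}(h)-\delta^2N\big).$$
In the polynomial $P$, the letter $\delta$ is a free complex variable. Call $(G,h)$ *unstable* if $P$ has a root with $|1-\delta|<1$. Since $P(1)=\prod_i(1+h_i)\neq0$, Rouché's theorem shows that instability persists under small perturbations of $(G,h)$.

**Lemma 4.1** *(i) If $(G,h)$ is unstable, then (2) applied to (12) has an unbounded trajectory.*

*(ii) If $G\succ0$, $G\succeq\operatorname{diag}(h)$ and $(\operatorname{Im}B)^2>C_0\Delta$, where $C_0=3300$, then $(G,h)$ is unstable.*

*Proof* (i) Let $\delta$ be a root with $|1-\delta|<1$, and let $\zeta\ne0$ be a corresponding null vector. Then $\delta\ne0,1$, and $z=1/(1-\delta)$ has $|z|>1$. Substitution shows that the unbounded sequence
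$$\zeta^k=z^k\zeta,\qquad\lambda^k=-\beta\delta^{-1}z^k\sum_ia_i\zeta_i$$
satisfies (3).

(ii) Expanding the determinant gives $P(\delta)=\Delta+E_1\delta+E_2\delta^2+E_3\delta^3+B\delta^4$, where
$$E_1=\Delta\sum_ih_i(G^{-1})_{ii},\qquad E_2=\sum_{i<j}\big(h_ih_j+|G_{ij}|^2\big)-2B-\bar B .$$
From $G\succeq\operatorname{diag}(h)$ we get $h_i\le1$ and $h_i(G^{-1})_{ii}\le1$. Thus $e:=E_1/\Delta\in[0,3]$ and $|E_2|\le9$. Also $\operatorname{Im}E_2=-\operatorname{Im}B$ and $\Delta\le1$.

The four roots $\nu_j$ of the polynomial $\nu^4P(1/\nu)$ satisfy

$$\sum_j\nu_j=-e,\qquad\sum_j\nu_j^2=e^2-2E_2/\Delta . \tag{13}$$

Suppose $(G,h)$ is not unstable. Then $\operatorname{Re}\nu_j\le\frac12$ for all $j$, and so
$$\sum_j|\operatorname{Re}\nu_j|\le\sum_j(1-\operatorname{Re}\nu_j)\le7 .$$
The real part of the second equation in (13) gives $\sum_j(\operatorname{Im}\nu_j)^2\le49+18/\Delta\le67/\Delta$. Its imaginary part gives $\operatorname{Im}B=\Delta\sum_j\operatorname{Re}\nu_j\operatorname{Im}\nu_j$. By the Cauchy-Schwarz inequality, $(\operatorname{Im}B)^2\le49\cdot67\,\Delta<C_0\Delta$, a contradiction. □

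The first consequence is that (11) is the exact condition on lower bounds for the angles.

**Theorem 4.1** *Let $\omega_{12},\omega_{13},\omega_{23}\in[0,\pi/2]$ be any numbers that violate (11). There is a problem (1) with $\theta_i=0$, $b=0$, $\Sigma_i=0$ and $A_i\in\mathbb R^{6\times2}$ of full column rank such that the angle between $F_i$ and $F_j$ exceeds $\omega_{ij}$ for all $i<j$, and (2) has an unbounded trajectory for every $\beta>0$.*

*Proof* For angles $\psi_{ij}\in(0,\pi/2)$ and $\vartheta\in[0,\pi]$, let $G$ be the Hermitian matrix with unit diagonal and
$$G_{12}=e^{\mathrm i\vartheta}\cos\psi_{12},\qquad G_{13}=\cos\psi_{13},\qquad G_{23}=\cos\psi_{23}.$$
Then
$$B=e^{\mathrm i\vartheta}\prod_{i<j}\cos\psi_{ij},\qquad\Delta(\vartheta)=1-\sum_{i<j}\cos^2\psi_{ij}+2\cos\vartheta\prod_{i<j}\cos\psi_{ij}.$$

Since (11) fails, we can choose $\psi_{ij}\in(\omega_{ij},\pi/2)$ with sum $\pi$. The cosine identity for the angles of a triangle gives $\Delta(\pi)=0<\Delta(0)$. After a small decrease of the $\psi_{ij}$ we have $\Delta(\pi)<0<\Delta(0)$, so $\Delta(\vartheta_0)=0$ for some $\vartheta_0\in(0,\pi)$.

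As $\vartheta\uparrow\vartheta_0$, the matrix $G$ is positive definite and $\Delta\to0$, while $\operatorname{Im}B$ has a positive limit. By Lemma 4.1(ii), $(G,0)$ is unstable for some such $\vartheta$. Realize $G$ by vectors $a_i\in\mathbb C^3=\mathbb R^6$, and take (12) with $h=0$. This problem does not depend on $\beta$. Its flat subspaces are the planes $\mathbb Ca_i$, whose angles are the $\psi_{ij}$. Lemma 4.1(i) finishes the proof. □

The second consequence is a converse of Theorem 3.1 for arbitrary given data. Replacing each $(A_i,\Sigma_i)$ by six copies $(I_6\otimes A_i,\,I_6\otimes\Sigma_i)$ turns $H(z)$ into a direct sum of six copies of itself. So it does not change $\kappa(\beta)$.

**Theorem 4.2** *There is an absolute constant $\bar\kappa\ge2$ with the following property. Let $A_i,\Sigma_i,\beta$ be any data with $\kappa(\beta)>\bar\kappa$. Then there are closed proper convex functions $\theta_i$ on $\mathbb R^{6n_i}$ such that problem (1), with matrices $I_6\otimes A_i$ and $b=0$, satisfies Assumption 3.1 with moduli $I_6\otimes\Sigma_i$, and (2) with penalty $\beta$ has an unbounded trajectory.*

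*Proof* Suppose that $\mathrm P(\kappa,\kappa)$ fails for some $\kappa\ge2$. Choose $x,z$ with $x^HH(z)x<0$. Then $z\ne1$, since $H(1)\succeq0$. For each $i$, inequality (5) with some $j\in\{2,3\}\setminus\{i\}$ shows that $\frac2\beta\|x_i\|_{\Sigma_i}^2<\kappa^{-1}\|u_i\|^2$. Hence $u_i\ne0$ and
$$h_i:=\frac{\|x_i\|_{\Sigma_i}^2}{\beta\|u_i\|^2}<\frac1{2\kappa}.$$
Let $\Gamma$ be the Gram matrix of the vectors $u_i/\|u_i\|$.

*Reduction to (12).* Let $E=(c_i^Hc_j)$ be the Gram matrix of any unit vectors $c_i\in\mathbb C^3$. Identify $\mathbb R^{6n_i}$ with $\mathbb C^3\otimes\mathbb C^{n_i}$. Let $\theta_i$ equal $\frac12\|\cdot\|_{I\otimes\Sigma_i}^2$ on the complex line through $c_i\otimes x_i/\|u_i\|$, and $+\infty$ elsewhere. Assumption 3.1 holds at $w^*=0$. In the coordinates of these lines the problem is (12), with $G=E\circ\Gamma$, the entrywise product. By Lemma 4.1(i), it suffices to find $E\succeq0$ with unit diagonal such that $(E\circ\Gamma,h)$ is unstable.

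*First choice of $E$.* Take $\epsilon>0$ so small that $2h_i+\epsilon\le1$ and $x^HH(z)x+\epsilon\sum_i\|u_i\|^2<0$. Put $\rho_i=(1+2h_i+\epsilon)^{-1/2}$, $\Lambda=\operatorname{diag}(\rho_i)$, and $E_{ij}=\rho_i\rho_j$ for $i\ne j$. Then $E\succeq0$, $\rho_i^2\ge\frac12$, and
$$G=\Lambda\Gamma\Lambda+I-\Lambda^2\succ\operatorname{diag}(h).$$
With $\eta=\kappa/2$, consider
$$M=I+\bar zN+zN^H+\eta|\delta|^2\operatorname{diag}(0,1,1),\qquad\delta=1-\bar z .$$
Its quadratic form at the vector $(\|u_i\|/\rho_i)_i$ is at most $x^HH(z)x+\epsilon\sum_i\|u_i\|^2<0$. Its leading principal minors of orders one and two are positive. Therefore $\det M<0$. On the other hand,

$$\det M=\Delta+2\operatorname{Im}z\operatorname{Im}B+|\delta|^2\Big(\eta\big(2-|G_{12}|^2-|G_{13}|^2\big)-\operatorname{Re}B\Big)+\eta^2|\delta|^4 . \tag{14}$$

If $(G,h)$ is unstable, we are done. Otherwise Lemma 4.1(ii) and $|\operatorname{Im}z|\le|\delta|$ give $2|\operatorname{Im}z\operatorname{Im}B|\le\Delta+C_0|\delta|^2$. Since $|B|\le1$ and $|G_{ij}|\le|\Gamma_{ij}|$, formula (14) then forces

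$$2-|\Gamma_{12}|^2-|\Gamma_{13}|^2<\frac{2(1+C_0)}\kappa . \tag{15}$$

*Second choice of $E$.* Assume (15). Multiply $x_2$ and $x_3$ by scalars of modulus one so that $\Gamma_{12},\Gamma_{13}\ge0$. This changes neither $h$ nor the validity of the reduction. By (15), the three vectors $u_i/\|u_i\|$ are now within $O(\kappa^{-1/2})$ of each other. So every entry of $\Gamma$ is $1+O(\kappa^{-1/2})$, and $h=O(\kappa^{-1})$, with absolute constants.

Fix once and for all an unstable pair $(G_0,0)$ from the proof of Theorem 4.1, and take $E=G_0$. Then $(G_0\circ\Gamma,h)$ is within $O(\kappa^{-1/2})$ of $(G_0,0)$. It is therefore unstable once $\kappa$ is at least an absolute constant $\bar\kappa$. Since $\kappa(\beta)>\bar\kappa$ means that $\mathrm P(\bar\kappa,\bar\kappa)$ fails, the theorem follows. □

We have not optimized $\bar\kappa$, and the index alone leaves the range between $(3-\sqrt5)/2$ and $\bar\kappa$ undecided. Suppose, however, that one block has an identity matrix and an arbitrary convex function, as is common in decomposition models. Then the two theorems determine the admissible penalties up to an absolute factor.

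**Corollary 4.1** *Suppose $F_\ell=\mathbb R^l$ for one block $\ell$, and let $i<j$ be the other two. Let $\chi$ be the least nonnegative constant ($+\infty$ if there is none) such that*
$$|u_i^Hu_j|^2\le\chi\big(\|x_i\|_{\Sigma_i}^2+\|x_j\|_{\Sigma_j}^2\big)\big(\|u_i\|^2+\|u_j\|^2\big)$$
*for all complex $x_i,x_j$. If $\beta\chi\le1/6$, then (2) converges under Assumption 3.1. If $\beta\chi>6\bar\kappa$, then the conclusion of Theorem 4.2 holds. Moreover, $\chi<\infty$ if and only if $F_i\perp F_j$.*

*Proof* Put $a=\frac2\beta(\|x_i\|_{\Sigma_i}^2+\|x_j\|_{\Sigma_j}^2)$ and $n=\|u_i\|^2+\|u_j\|^2$. Among the last three lines of (4), take the one with cross term $u_i^Hu_j$, and let $q$ be the vector inside its norm.

Let $\beta\chi\le1/6$. We have $n\le3\|q\|^2+4(\|u_2\|^2+\|u_3\|^2)$ and $|\delta|\le2$. Hence
$$2|\delta||u_i^Hu_j|\le a+\tfrac1{12}|\delta|^2n\le a+\|q\|^2+\tfrac13|\delta|^2\big(\|u_2\|^2+\|u_3\|^2\big).$$
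So $\mathrm P(\frac13,\frac13)$ holds, and Theorem 3.1 applies.

Next suppose that $\mathrm P(\bar\kappa,\bar\kappa)$ holds, and fix $x_i,x_j,z$ with $n>0$. Rotate $x_j$ so that the cross term equals $-2|\delta||u_i^Hu_j|$. Then choose $x_\ell\in\ker\Sigma_\ell$ with $q=0$, so that $\|u_\ell\|^2\le2n$. This yields
$$2|\delta||u_i^Hu_j|\le a+3\bar\kappa|\delta|^2n .$$
Taking $z$ with $|\delta|=|u_i^Hu_j|/(3\bar\kappa n)\le2$ gives $|u_i^Hu_j|^2\le3\bar\kappa an$. Thus $\beta\chi\le6\bar\kappa$. Consequently, $\beta\chi>6\bar\kappa$ implies $\kappa(\beta)>\bar\kappa$.

Finiteness of $\chi$ clearly forces $F_i\perp F_j$. Conversely, if $F_i\perp F_j$, then
$$|u_i^Hu_j|\le\operatorname{dist}(u_i,F_i)\|u_j\|+\|u_i\|\operatorname{dist}(u_j,F_j),$$
with distances taken to the complexified subspaces. These distances are at most $C\|x_i\|_{\Sigma_i}$ and $C\|x_j\|_{\Sigma_j}$, so $\chi<\infty$. □

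### 4.2 Convergent examples

In the following examples the $g_i$ are arbitrary closed proper convex functions, and a KKT point is assumed to exist. In none of them are two coefficient matrices orthogonal.

**Example 4.1** Let $A_1=A_2=A_3=I$, let $\Pi\ne0,I$ be an orthogonal projector, and let
$$\theta_1=g_1,\qquad\theta_2=g_2+\frac\mu2\|\Pi\,\cdot\|^2,\qquad\theta_3=g_3+\frac\mu2\|(I-\Pi)\,\cdot\|^2,\qquad\mu>0 .$$
Assumption 3.1 holds with the singular moduli $0$, $\mu\Pi$ and $\mu(I-\Pi)$. We have
$$|u_2^Hu_3|\le\|\Pi u_2\|\|u_3\|+\|u_2\|\|(I-\Pi)u_3\| .$$
So (5) and Young's inequality give $\kappa(\beta)\le\beta/(2\mu)$. Hence (2) converges for $\beta<(3-\sqrt5)\mu$.

**Example 4.2** Let $A_i=I_2$ and $\theta_i=g_i+\frac12\langle c_i,\cdot\rangle^2$, where $c_1,c_2,c_3\in\mathbb R^2$ are unit vectors at mutual angles $2\pi/3$. With $\Sigma_i=c_ic_i^T$, the flat subspaces are three lines at angles $\pi/3$. By Theorem 3.2, there is one $\beta_0>0$ such that (2) converges for all $\beta\le\beta_0$ and all choices of the $g_i$.

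In both examples, take $b=0$ and let each $g_i$ be the indicator function of the unit ball. The only multiplier is then $0$, and the minimizers of each $\theta_i$ form a convex set with more than one point. So no block is sub-strongly monotone at any KKT point, even locally.

**Example 4.3** For particular data, Theorem 3.1 goes beyond the angle test. Let $\theta_i=g_i$ and $\Sigma_i=0$, and let $A_1,A_2,A_3$ be the columns of
$$\begin{pmatrix}3&1&1\\1&3&1\\1&1&3\end{pmatrix}.$$
All three angles equal $\arccos(7/11)<\pi/3$, so (11) fails. For $\kappa_2=\kappa_3=\frac13$, the matrix $H(z)/11$ is the matrix $M$ in (14) with $\eta=\frac13$ and $G_{ij}=7/11$ for $i\neq j$. Here $\Delta>0$, $\operatorname{Im}B=0$, and the coefficient of $|\delta|^2$ is $\frac{48}{121}-\frac{343}{1331}>0$. So all leading principal minors of $H(z)$ are positive, and $\kappa(\beta)\le\frac13$. The scheme (2) therefore converges for all $g_i$ and every $\beta>0$.
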